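\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\NE}{\mathrm{TC}^{\mathrm{NE}}}
\newcommand{\OPT}{\mathrm{TC}^{*}}
\newcommand{\Eff}{\mathrm{Eff}}

\begin{document}
\title{Efficiency of Symmetric Nonatomic Charging Games\\ under Arbitrary Exogenous Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the game in which a continuum of identical electric vehicles (EV) each charge during $C$ consecutive time-slots out of $T$ and pay the grid cost of these slots. Its efficiency is the total grid cost at equilibrium divided by the minimum total grid cost. For smooth, increasing and strictly convex costs, Beaude, Lasaulce and Hennebel proved that the efficiency is one if the non-EV load is convex, increasing, and satisfies a growth condition. Here, every nonnegative non-EV load is treated. First, a necessary and sufficient condition is given for the efficiency to be one for all such costs, and convexity of the load alone is shown to be sufficient. Second, for $T>C$, any load, and any nonnegative, continuous and strictly increasing cost, the efficiency is at most $2\lceil T/C\rceil-2$. This bound is the best possible for each value of $T/C$. Third, for the cost $L^k$, the worst efficiency over all loads, horizons and durations is $(2+o(1))k/\ln k$ as $k\to\infty$. For Joule losses ($k=2$), it lies between $4/3$ and $3/2$.

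\emph{Keywords: Charging games, electric vehicle, nonatomic games, valley filling, price of anarchy.}
\end{abstract}

\section{Introduction}

An EV which charges at home draws a power comparable to that of the rest of the household. The start times chosen by the owners therefore affect the losses and the aging of the distribution network. Beaude, Lasaulce and Hennebel \cite{BLH} modeled these choices as a game in which charging is uninterrupted and each EV pays the grid cost of the slots it uses. Their main result \cite[Props.~6 and 7]{BLH} concerns a continuum of identical EV. If the exogenous (non-EV) load is convex, increasing, and satisfies an inequality which limits its growth, then the equilibrium does not depend on the cost function, and it minimizes the total grid cost when this cost is smooth and strictly convex. They also give an example in which the equilibrium does depend on the cost function. No bound is given for such loads.

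A later paper \cite[Prop.~IV.4]{BLHM} states a zero-loss result for loads which are nonincreasing on the first $C$ slots and nondecreasing on the last $C$, with every EV billed for the whole horizon. With the billing of \cite{BLH}, this condition is not sufficient (Sec.~\ref{sec:convex}). For freely adjustable charging rates, valley filling is studied in \cite{GTL} and the efficiency of large games in \cite{DMP,PPL}. In the last two works, as in the classical bounds for nonatomic congestion games \cite{Rou,CSS}, the social cost weights each price by a demand. The total grid cost carries no such weight, so these results do not apply to it.

The present work keeps the symmetric nonatomic game of \cite{BLH} and removes the restrictions on the shape of the load. It characterizes the games whose efficiency is one for all smooth, increasing and strictly convex costs, and shows that they include all games with a convex load, such as a convex overnight valley. For the remaining loads, it determines the worst efficiency over all increasing costs exactly as a function of $T/C$, and the worst efficiency for monomial costs asymptotically in the degree. To our knowledge, these are the first efficiency bounds for this game which hold for every exogenous load.

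Mathematically, the bounds rest on a decomposition of the equilibrium slot costs into sets of slots which meet every charging window, and meet each used window only once. The decomposition is obtained from Madow's systematic sampling \cite{Madow}.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:one} deals with efficiency one and Sec.~\ref{sec:arb} with arbitrary loads. The longer proofs are in the appendices.

\emph{Notations:} vectors are written in bold, $a_+=\max(a,0)$, and $u\equiv t$ means that $C$ divides $u-t$.

\section{System model}
\label{sec:model}

Let $T\ge C\ge1$ be integers and $\mathcal T=\{1,\dots,T\}$. An EV which starts at $s\in\mathcal S=\{1,\dots,T-C+1\}$ charges during the \emph{window} $W_s=\{s,\dots,s+C-1\}$.\footnote{In \cite{BLH} the last start time is $T-C$, so the horizon ends with a slot which no EV can use. This slot adds the same nonnegative constant to both terms of the ratio (\ref{eq:eff}), and the upper bounds below remain valid. The increasing pricing functions of \cite{BLH} do not change the equilibria and are omitted.} The fleet has total power $P>0$. A \emph{configuration} is a vector $\bm\mu\ge0$ indexed by $\mathcal S$ with $\sum_s\mu_s=P$, and $W_s$ is \emph{used} if $\mu_s>0$. Given an exogenous load $\bm e\ge0$, the EV load and the total load are
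\begin{equation}
z_t=\sum_{s:\,t\in W_s}\mu_s,\qquad L_t=e_t+z_t .
\end{equation}
Each window contains one slot of each residue class modulo $C$. Hence every configuration satisfies
\begin{equation}
\label{eq:class}
\sum_{u\in\mathcal T:\,u\equiv t}z_u=P\qquad\text{for all }t\in\mathcal T .
\end{equation}

The grid cost of slot $t$ is $f(L_t)$. The two assumptions below are those of \cite{BLH}, with nonnegativity made explicit so that cost ratios are meaningful. The first one is always in force.

\begin{assump}\label{A1}
$f:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing.
\end{assump}

\begin{assump}\label{A2}
$f$ is strictly convex and of class $\mathcal C^1$.
\end{assump}

An EV which starts at $s$ pays $G_s=\sum_{t\in W_s}f(L_t)$. A configuration is an \emph{equilibrium} if every used window minimizes $G_s$. These are the optimality conditions for the minimization of $\sum_tF(L_t)$, where $F(x)=\int_0^xf$ (see \cite{BMW} and \cite[Props.~3--5]{BLH}). Since $F$ is strictly convex and $\bm\mu\mapsto\bm z$ is injective, there is a unique equilibrium, denoted by $\bm\mu^f$. With $\TC(\bm\mu)=\sum_tf(L_t)$, the efficiency is
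\begin{equation}
\label{eq:eff}
\Eff=\frac{\NE}{\OPT},\qquad \NE=\TC(\bm\mu^f),\qquad \OPT=\min_{\bm\mu}\TC(\bm\mu).
\end{equation}
Thus $\Eff\ge1$, and larger values are worse. Under Ass.~\ref{A1}--\ref{A2}, the derivative $f'$ satisfies Ass.~\ref{A1} and $\bm\mu^{f'}$ is the only minimizer of $\TC$, an observation already used in \cite{BLH}. In that case,
\begin{equation}
\label{eq:one}
\Eff=1\iff\bm\mu^f=\bm\mu^{f'} .
\end{equation}

\section{Charging games with efficiency one}
\label{sec:one}

\subsection{A necessary and sufficient condition}

Let $\bm\mu^\circ$ be the configuration which minimizes $\sum_tL_t^2$, that is, the equilibrium for $f(x)=x$. Let $\ell_{s,1}\le\dots\le\ell_{s,C}$ be its total loads on $W_s$, sorted in nondecreasing order.

\begin{prop}\textit{(Characterization of efficiency one)}
\label{P1}
For given $T$, $C$, $P$ and $\bm e$, the following are equivalent.
\begin{itemize}
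\item[(a)] $\Eff=1$ for every $f$ satisfying Ass.~\ref{A1}--\ref{A2}.
\item[(b)] $\bm\mu^f=\bm\mu^\circ$ for every $f$ satisfying Ass.~\ref{A1}.
\item[(c)] If $\mu^\circ_s>0$, then $\ell_{s,j}\le\ell_{s',j}$ for all $s'\in\mathcal S$ and $1\le j\le C$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
Clearly (c) implies (b), and (b) implies (a) by (\ref{eq:one}).

Assume (a) and let $f$ satisfy Ass.~\ref{A1}. For $c>0$, the function $f_c(x)=x+F(x)/c$ satisfies Ass.~\ref{A1}--\ref{A2}. Its derivative $1+f/c$ has the same equilibrium as $f$, because all windows have the same length. By (\ref{eq:one}), $\bm\mu^f$ is therefore the equilibrium for $f_c$. Letting $c\to\infty$ in the equilibrium inequalities gives $\bm\mu^f=\bm\mu^\circ$, which is (b).

Finally, suppose that (c) fails, with $\mu_s^\circ>0$ and $a=\ell_{s,j}>b=\ell_{s',j}$. Take $f(x)=\min\{1,(x-b)_+/(a-b)\}+\varepsilon x$. At $\bm\mu^\circ$ we have $G_s\ge C-j+1$ and $G_{s'}\le C-j+\varepsilon\sum_i\ell_{s',i}$. For small $\varepsilon>0$, this contradicts (b).
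\end{IEEEproof}

Property (a) can thus be tested by solving a single quadratic program.

\subsection{Convex exogenous loads}
\label{sec:convex}

The next proposition contains \cite[Props.~6 and 7]{BLH}. It needs neither monotonicity nor a growth condition, and it gives the equilibrium explicitly: the usual valley-filling rule is applied to each residue class separately.

\begin{prop}\textit{(Efficiency one for all convex loads)}
\label{P2}
Suppose that
\begin{equation}
\label{eq:conv}
e_{t+1}-e_t\le e_{t+C+1}-e_{t+C}\qquad\text{for }1\le t<T-C .
\end{equation}
This holds if $\bm e$ is convex, or is the sum of a convex and a $C$-periodic sequence. Then, for every $P>0$, statements (a)--(c) hold. The equilibrium EV load is $z_t=(h_t-e_t)_+$, where $\bm h$ is the $C$-periodic sequence determined by (\ref{eq:class}).
\end{prop}

\begin{IEEEproof}
We first show that this $\bm z$ comes from a configuration. Put $y_t=0$ for $t\le0$ and $y_t=z_t+y_{t-C}$ for $t\in\mathcal T$. By (\ref{eq:class}), $y_t=P$ for $t>T-C$. Suppose that $y_t>y_{t+1}$ for some $1\le t<T$. Comparing these two sums term by term gives a slot $u\equiv t$ with $u\le t$ and $z_u>z_{u+1}$. Comparing the complementary sums $P-y_t<P-y_{t+1}$ gives a slot $v\equiv t$ with $t<v<T$ and $z_v<z_{v+1}$. As $z_u$ and $z_{v+1}$ are positive, it follows that
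\[
e_{u+1}-e_u>h_{t+1}-h_t>e_{v+1}-e_v ,
\]
which contradicts (\ref{eq:conv}). Hence $\mu_s=y_s-y_{s-1}$ defines a configuration, and its EV load is $y_t-y_{t-C}=z_t$.

Let $\bm\mu'$ be any configuration and $\bm z'$ its EV load. In each slot, either $L_t=h_t$, or $L_t>h_t$ and $z_t=0$. Therefore
\[
\sum_sG_s(\mu'_s-\mu_s)=\sum_tf(L_t)(z'_t-z_t)\ge\sum_tf(h_t)(z'_t-z_t)=0,
\]
the last equality being due to (\ref{eq:class}). So $\bm\mu$ is the equilibrium for every $f$, which is (b).
\end{IEEEproof}

\emph{Counter-example for conditions at the ends of the horizon.} Take $f(x)=x^2$, $C\ge2$, $T=3C$ and $P=2$. Let $e_{C+1}=e_{2C}=\sqrt C$ and $e_t=0$ elsewhere, so that $\bm e$ is constant on the first $C$ and on the last $C$ slots. The equilibrium puts mass $1$ on each of $W_1$ and $W_{2C+1}$, since every other window contains slot $C+1$ or slot $2C$. Its total cost is $4C$. Putting mass $2/3$ on each of $W_1$, $W_{C+1}$ and $W_{2C+1}$ costs $10C/3+O(\sqrt C)$. Hence $\Eff\ge6/5-o(1)$ as $C\to\infty$.

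\section{Efficiency for an arbitrary exogenous load}
\label{sec:arb}

\subsection{Equilibrium analysis}

From now on, $\bm\mu,\bm z,\bm L$ refer to the equilibrium and $\bm\mu^*,\bm z^*,\bm L^*$ to a minimizer of $\TC$. Set
\[
w_t=f(L_t),\qquad \lambda=\min_sG_s>0,\qquad \Delta_t=L_t^*-L_t,
\]
and split $\mathcal T$ into $\mathcal R=\{t:\Delta_t\ge0\}$ and $\mathcal D=\{t:\Delta_t<0\}$. Every slot with $z_t=0$ belongs to $\mathcal R$, and
\begin{equation}
\label{eq:R}
\sum_{t\in\mathcal R}w_t\le\OPT .
\end{equation}

A \emph{transversal} is a set of slots which meets every window. It is \emph{minimal} if no proper subset is a transversal. Let $q_1<\dots<q_M$ form a minimal transversal, and put $q_0=0$ and $q_{M+1}=T+1$. Since $q_i$ cannot be removed, some window lies strictly between its neighbors, so that
\begin{equation}
\label{eq:gap}
q_{i+1}-q_{i-1}\ge C+1\qquad(1\le i\le M).
\end{equation}
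In particular $q_{2j}\ge j(C+1)$ whenever $2j\le M+1$. Taking $j=\lfloor M/2\rfloor$ and $j=\lceil M/2\rceil$ gives
\begin{equation}
\label{eq:N}
M\le N:=\left\lfloor\frac T{C+1}\right\rfloor+\left\lfloor\frac{T+1}{C+1}\right\rfloor .
\end{equation}

The sampling scheme in the next lemma is that of \cite{Madow}. The equilibrium conditions are what make it useful here.

\begin{lemma}\textit{(Decomposition of the equilibrium costs)}
\label{L1}
There is a random minimal transversal $Q$ with the following properties.
\begin{itemize}
\item[(i)] The numbers $v_t=\lambda\Pr(t\in Q)$ satisfy $v_t\le w_t$, with equality if $z_t>0$.
\item[(ii)] Every realization satisfies $\sum_{t\in Q}\Delta_t\ge0$. In particular, $Q$ meets $\mathcal R$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $A_0=0$ and $A_t=(w_1+\dots+w_t)/\lambda$. Draw $U$ uniformly in $[0,1)$, and let $Q_0$ be the set of slots $t$ such that $(A_{t-1},A_t]$ meets $U+\mathbb Z$. The intervals attached to the slots of $W_s$ partition a half-open interval of length $G_s/\lambda$. This length is at least one, and equals one if $W_s$ is used. Thus $Q_0$ is a transversal which meets each used window exactly once. Moreover, $\lambda\Pr(t\in Q_0)=\min(w_t,\lambda)$, which is $w_t$ if $t$ lies in a used window.

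Remove slots from $Q_0$, by any fixed rule, until a minimal transversal $Q$ remains. A slot of a used window is never removed, since it is the only element of $Q_0$ in that window. This proves (i). For (ii), note that
\[
\sum_{t\in Q}z_t=\sum_s\mu_s|Q\cap W_s|=P\le\sum_s\mu_s^*|Q\cap W_s|=\sum_{t\in Q}z_t^* .
\]
\end{IEEEproof}

\subsection{A tight bound for general grid costs}

\begin{prop}\textit{(Worst efficiency for a given ratio $T/C$)}
\label{P3}
Let $T>C$. For every $\bm e\ge0$, every $P>0$ and every $f$ satisfying Ass.~\ref{A1},
\begin{equation}
\Eff\le N\le2\lceil T/C\rceil-2 .
\end{equation}
For each rational $\tau>1$, the supremum of $\Eff$ over the games with $T/C=\tau$ is equal to $2\lceil\tau\rceil-2$, even if only the costs $f(x)=x^k$ with $k=2,3,\dots$ are allowed.
\end{prop}

\begin{IEEEproof}
Let $\xi=\sum_t(w_t-v_t)$. By Lemma~\ref{L1}(i), the terms of this sum are nonnegative and vanish outside $\mathcal R$. By (\ref{eq:R}), Lemma~\ref{L1}(ii) and (\ref{eq:N}),
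\[
\OPT\ge\lambda\,\mathbb E|Q\cap\mathcal R|+\xi\ge\lambda+\xi,
\qquad
\NE=\lambda\,\mathbb E|Q|+\xi\le N\lambda+\xi .
\]
Hence $\Eff\le N$. With $n=\lceil T/C\rceil\ge2$, we have $T+1\le nC+1<n(C+1)$, so $N\le2(n-1)$. Tightness is proved in Appendix~\ref{app:tight}.
\end{IEEEproof}

The upper bound does not use convexity of $f$. For example, if charging takes at least half of the horizon, decentralization at most doubles the grid cost. The bound is tight as a function of $T/C$, but not for every pair $(T,C)$: the matching examples require large $C$.

\subsection{Monomial costs and Joule losses}

Let now $f(x)=x^k$ with $k>1$ real. This family is explored numerically, for the atomic game, in \cite{BLH}. For short horizons, the worst case can be found exactly for each degree.

\begin{prop}\textit{(Monomial costs on short horizons)}
\label{P4}
For $f(x)=x^k$, the supremum of $\Eff$ over the games with $T\le2C$ is $2/(1+2^{1-k})$.
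\end{prop}

\begin{IEEEproof}
Here $|Q|\le2$ and $Q$ meets $\mathcal R$, so $|Q\cap\mathcal D|\le|Q\cap\mathcal R|$. Taking expectations and using Lemma~\ref{L1}(i) gives $\sum_{\mathcal D}w_t\le\sum_{\mathcal R}w_t$. Each residue class has at most two slots. By (\ref{eq:class}), each $t\in\mathcal D$ thus has its own partner $t'\in\mathcal R$ with $\Delta_{t'}=-\Delta_t=:\delta$, and
\[
(L_t-\delta)^k+(L_{t'}+\delta)^k\ge(L_t-\delta)^k+\delta^k+L_{t'}^k\ge2^{1-k}w_t+w_{t'} .
\]
Therefore $\OPT\ge\sum_{\mathcal R}w_t+2^{1-k}\sum_{\mathcal D}w_t\ge\frac12(1+2^{1-k})\NE$.

Conversely, take $T=2C$, $P=1$, $e_C=C^{1/k}$ and $e_t=0$ elsewhere. Every window but the last contains slot $C$, so the equilibrium uses only the last one and $\NE=2C$. Splitting the mass equally between the first and last windows costs $(1+2^{1-k}+o(1))C$ as $C\to\infty$.
\end{IEEEproof}

For a fixed degree, the efficiency also remains bounded on long horizons. Let $E_k$ be the supremum of $\Eff$ for $f(x)=x^k$ over all $T$, $C$, $P$ and $\bm e\ge0$.

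\begin{prop}\textit{(Worst efficiency for monomial costs)}
\label{P5}
$E_k$ is finite for every $k>1$, and
\begin{equation}
E_k=(2+o(1))\frac{k}{\ln k}\qquad\text{as }k\to\infty .
\end{equation}
\end{prop}

\begin{prop}\textit{(Joule losses)}
\label{P6}
One has $4/3\le E_2\le3/2$. If $f(x)=x^2$ and $C$ divides $T$, then $\Eff\le32/23<1.392$.
\end{prop}

The proofs are in Appendices~\ref{app:mono} and \ref{app:joule}. For comparison, the standard price of anarchy for polynomial latencies of degree $k$ with nonnegative coefficients is $(1+o(1))k/\ln k$, and about $1.626$ for $k=2$ \cite{Rou}. That bound holds for arbitrary strategy sets. The finiteness of $E_k$, in contrast, depends on the interval structure.

\emph{Counter-example without contiguity.} Let $f(x)=x^2$ and $P=M$, an integer. Allow $M$ strategies which each consist of $C$ private slots, and $M^2$ further strategies which each consist of $C-1$ private slots and one common slot. The common slot has exogenous load $\sqrt C$ and the others have none. Mass $1$ on each of the first $M$ strategies is an equilibrium, of total cost $(M+1)C$. Spreading the mass evenly over the other strategies costs $C-1+(\sqrt C+M)^2$. The ratio tends to $(M+1)/2$ as $C\to\infty$, and $M$ is arbitrary.

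\subsection{Consequence for the atomic charging game}

The results pass to large finite fleets by a standard limiting argument (see \cite{CSSS} for a general treatment). Fix $T,C,P,\bm e,f$ and consider $I$ identical EV of power $P/I$. Pure equilibria exist by \cite[Prop.~2]{BLH}. A deviation changes each load by at most $P/I$, so every limit point of atomic equilibria as $I\to\infty$ is a nonatomic equilibrium, and hence equals $\bm\mu^f$. Also, $\bm\mu^*$ is a limit of atomic configurations. The efficiency of the worst pure equilibrium therefore converges to $\Eff$. Under (\ref{eq:conv}) and Ass.~\ref{A1}--\ref{A2}, the limit is one. By homogeneity, this covers the convergence observed numerically in \cite{BLH} for $\bm e=0$ and Joule losses.

\section{Conclusion}

In the symmetric nonatomic charging game with costs satisfying Ass.~\ref{A1}--\ref{A2}, convexity of the exogenous load suffices for the equilibrium to be optimal, and optimality for all such costs reduces to a comparison of sorted window loads. For arbitrary loads, the worst efficiency is $2\lceil T/C\rceil-2$ for a given ratio $T/C>1$, and it is asymptotic to $2k/\ln k$ for monomials of degree $k$. Joule losses at equilibrium never exceed their minimum by more than $50\%$.

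The exact value of $E_2$ is not determined here. Tight bounds for small fleets, and for EV with different durations or availability periods, are also outside the scope of this paper.

\appendices

\section{Proof of the tightness in Proposition \ref{P3}}
\label{app:tight}

Let $n=\lceil\tau\rceil$, $M=2n-2$, $\delta=1/(M+2)$ and $\eta=\tau/(n-1)-1\in(0,1]$. Choose $C$ such that $m=\eta C$ is an integer, and let $T=(n-1)(C+m)=\tau C$. Cut $\mathcal T$ into $n-1$ consecutive segments of length $C+m$. In each segment, call the first $m$ slots a block and the last $m$ slots another block. This gives disjoint blocks $B_1,\dots,B_M$, numbered in time order, with two properties.
\begin{itemize}
\item Each $B_i$ lies in a window $V_i$ which meets no other block, namely the first or the last window of its segment. No slot lies in more than two of the $V_i$.
\item Every window contains at least $m$ block slots. Indeed, for each $1\le a\le m$, the $a$-th slots of the blocks form a transversal: they are spaced by $C$ or $m$, the first lies in $W_1$, and the last lies in $W_{T-C+1}$.
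\end{itemize}

Let $f(x)=x^k$, and put mass $\delta$ on each of $V_2,\dots,V_M$. Thus $P=(M-1)\delta$ and $z_t\le2\delta<1$. Choose $\bm e\ge0$ so that
\[
L_t=\begin{cases}
m^{1/k}&\text{if }t=m,\\
1&\text{if }t\in B_2\cup\dots\cup B_M,\\
2\delta&\text{otherwise.}
\end{cases}
\]
Each used window costs $m+(C-m)(2\delta)^k$. A window which avoids $B_1$ costs at least as much, by the second property. A window which meets $B_1$ contains slot $m$, and costs at least $m+(C-1)(2\delta)^k$. This configuration is therefore the equilibrium, and $\NE\ge Mm$.

Now move all the mass to $V_1$. The load on $B_2,\dots,B_M$ becomes $1-\delta$. Every other slot except $m$ has load at most $2\delta+P=1-\delta$. Hence
\[
\Eff\ge\frac{Mm}{(m^{1/k}+1)^k+T(1-\delta)^k}\ \xrightarrow[C\to\infty]{}\ \frac{M}{1+(\tau/\eta)(1-\delta)^k}.
\]
The right-hand side tends to $M$ as $k\to\infty$. \hfill\IEEEQED

\section{Proof of Proposition \ref{P5}}
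\label{app:mono}

\subsection{Upper bound}

Multiplying $\bm e$ and $P$ by a common factor does not change $\Eff$, so assume $\lambda=C$. Taking expectations in Lemma~\ref{L1}(ii) gives $\sum_tv_t\Delta_t\ge0$. Since $v_t=w_t$ on $\mathcal D$ and $\Delta_t\le z_t^*$,
\begin{equation}
\label{eq:down}
\sum_{t\in\mathcal D}w_t|\Delta_t|\le\sum_{t\in\mathcal R}v_tz_t^* .
\end{equation}

To bound the right-hand side, we compare $z_t^*$ with nearby loads, a type of argument also used for jobs of equal length in \cite{LLW}. Set $z_u^*=0$ for $u\notin\mathcal T$. For $0\le a<C$, every window containing $t$ contains $t-a$ or $t-a+C$. Hence $z_t^*\le z_{t-a}^*+z_{t-a+C}^*$. Using convexity and averaging over $a$,
\[
(z_t^*)^k\le\frac{2^{k-1}}{C}\sum_{u=t-C+1}^{t+C}(z_u^*)^k .
\]
By (\ref{eq:gap}), any $C$ consecutive integers contain at most two elements of $Q$. The sum of $v_t$ over any $2C$ consecutive integers is thus at most $4\lambda=4C$, and
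\[
\sum_tv_t(z_t^*)^k\le2^{k+1}\sum_u(z_u^*)^k\le2^{k+1}\OPT .
\]
Also $\sum_{\mathcal R}v_t\le\OPT$ by (\ref{eq:R}). H\"older's inequality in (\ref{eq:down}) now yields
\begin{equation}
\label{eq:holder}
\sum_{t\in\mathcal D}w_t|\Delta_t|\le\Big(\sum_{t\in\mathcal R}v_t\Big)^{1-1/k}\Big(\sum_tv_t(z_t^*)^k\Big)^{1/k}\le2^{1+1/k}\,\OPT .
\end{equation}

Fix $0<\varepsilon<1$ and $0<\eta<1/2$, and bound $\NE=\sum_tw_t$ in three parts.
\begin{itemize}
\item The slots with $(L_t^*)^k\ge\varepsilon w_t$ contribute at most $\OPT/\varepsilon$.
\item The slots with $w_t<\eta$ contribute at most $\eta T\le2\eta\,\NE$. Indeed, there are $\lfloor T/C\rfloor$ disjoint windows, so $\NE\ge C\lfloor T/C\rfloor\ge T/2$.
\item Each remaining slot lies in $\mathcal D$ and has $|\Delta_t|\ge(1-\varepsilon^{1/k})\eta^{1/k}$. The contribution of these slots is bounded through (\ref{eq:holder}).
\end{itemize}
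It follows that
\begin{equation}
E_k\le\frac1{1-2\eta}\left(\frac1\varepsilon+\frac{2\,(2/\eta)^{1/k}}{1-\varepsilon^{1/k}}\right)<\infty .
\end{equation}
For large $k$, take $\eta=1/k$ and $\varepsilon=(\ln k)^2/k$. Then $1-\varepsilon^{1/k}\sim(\ln k)/k$, and the bound is $(2+o(1))k/\ln k$.

\subsection{Lower bound}

In the following game, one exogenous peak keeps the EV away from two almost disjoint windows, which is the source of the factor $2$. For large $k$, let
\[
\alpha=k^{-1/2},\quad \delta=\frac{\ln k}{k},\quad J=\left\lfloor\frac{2-3\alpha}{\delta}\right\rfloor,\quad T=(J+2)C,\quad m=\lceil3^{-k}C\rceil .
\]
Define $H>0$ by $mH^k+(C-m)\alpha^k=C$, so that $1\le H\le3$. Let $P=\alpha+J\delta$ and
\[
e_t=\begin{cases}
C^{1/k}&\text{if }t=C,\\
H-\alpha&\text{if }2C-m<t\le2C,\\
1-\delta&\text{if }t>2C,\\
0&\text{otherwise.}
\end{cases}
\]
Put mass $\alpha$ on $W_{C+1}$ and mass $\delta$ on $W_{jC+1}$ for $2\le j\le J+1$. Each used window costs $C$. A window starting at $s\le C$ contains slot $C$ and costs at least $C$. A window starting at $s>2C$ costs $C$. On $W_{C+1}$ the sequence $L_t^k$ is nondecreasing with mean one, so its last $j$ terms sum to at least $j$. Hence the windows starting at $C<s\le2C$ also cost at least $C$. This configuration is the equilibrium, and $\NE=(J+2)C$.

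Now put mass $P/2\le1-\alpha$ on each of $W_1$ and $W_{C-m+1}$. These windows share $m$ slots, including slot $C$, and neither extends beyond slot $2C-m$. Using $H-\alpha\le H(1-\alpha/3)$, $mH^k\le C$ and $(1-\delta)^k\le1/k$, we get
\[
\OPT\le(C^{1/k}+2)^k+m2^k+2C(1-\alpha)^k+C(1-\alpha/3)^k+JC/k .
\]
Letting $C\to\infty$ gives
\[
E_k\ge\frac{J+2}{1+(2/3)^k+2(1-\alpha)^k+(1-\alpha/3)^k+J/k}.
\]
As $k\to\infty$, the denominator tends to one and $J\sim2k/\ln k$. \hfill\IEEEQED

\section{Proof of Proposition \ref{P6}}
\label{app:joule}

Prop.~\ref{P4} gives $E_2\ge4/3$ and settles the case $T\le2C$. For $T>2C$, we sum an inequality which holds slot by slot, in the spirit of \cite{Rou,CSS}.

\subsection{An inequality for one slot}

For $e,z,z^*\ge0$, $L=e+z$ and $L^*=e+z^*$, we claim that
\begin{equation}
\label{eq:slot}
(L^*)^2-2\theta(L^*-L)+(\beta z-\gamma)(L^2-\Lambda)\ge\rho L^2
\end{equation}
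for each of the following rows of parameters:
\[
\begin{array}{c|ccccc}
&\Lambda&\beta&\theta&\gamma&\rho\\\hline
\text{I}&32&1/8&3&9/32&23/32\\
\text{II}&75&1/15&5&1/3&2/3\\
\text{III}&75&1/15&4&2/9&2/3
\end{array}
\]
Since $L^*\ge e$, we have $(L^*-\theta)^2\ge(e-\theta)_+^2$. It is thus enough to prove that
\[
\Psi:=(e-\theta)_+^2+2\theta L-\theta^2+(\beta z-\gamma)(L^2-\Lambda)-\rho L^2\ge0 .
\]
For fixed $L$ and $z=L-e$, the quantity $\Psi$ is affine in $e$ on $[0,\min(L,\theta)]$. Three cases therefore suffice.

\emph{Case $e=L\le\theta$.} Here $\Psi=2\theta L-(\gamma+\rho)L^2+\gamma\Lambda-\theta^2$. This is nonnegative because $\gamma+\rho\le1$ and $\gamma\Lambda\ge\theta^2$ in each row.

\emph{Case $e=0$.} In the three rows, $\Psi$ equals respectively
\[
\frac{L(L-4)^2}{8},\qquad L\Big(\frac{L^2}{15}-L+5\Big),\qquad \frac23+L\Big(\frac{L^2}{15}-\frac{8L}9+3\Big).
\]
The last two quadratics have discriminants $-1/3$ and $-4/405$, so all three expressions are nonnegative.

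\emph{Case $e\ge\theta$.} Here
\[
\Psi=(1-\gamma-\rho+\beta z)L^2-2zL+z^2+(2\theta-\beta\Lambda)z+\gamma\Lambda .
\]
In row I this is $z(L-8)^2/8+(z-3)^2$, and in row II it is $z(L-15)^2/15+(z-5)^2$. In row III, minimizing over all real $L$ gives
\[
(5+3z)\Psi\ge3z^3-31z^2+65z+\tfrac{250}3 .
\]
The right-hand side is at least $3z^3-31z^2+64.96z+81.536=(z-5.6)^2(3z+2.6)\ge0$. This proves (\ref{eq:slot}).

\subsection{Summation over the horizon}

Scale $\bm e$ and $P$ so that $\lambda=\Lambda C$. The sum of $L_t^2-\Lambda$ over a window is then nonnegative, and it is zero over a used window. Consequently
\begin{equation}
\label{eq:zero}
\sum_tz_t(L_t^2-\Lambda)=0 .
\end{equation}
By (\ref{eq:class}), we also have $\sum_t\theta_t\Delta_t=0$ for every $C$-periodic sequence $(\theta_t)$.

If $C$ divides $T$, take $\Lambda=32$. The horizon is a disjoint union of windows, so $\sum_t(L_t^2-\Lambda)\ge0$. Summing (\ref{eq:slot}) with row I gives $\OPT\ge\frac{23}{32}\NE$.

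Otherwise, take $\Lambda=75$ and write $T=nC+r$ with $n\ge2$ and $0<r<C$. For each $j=0,\dots,n$, the complement of $\{jC+1,\dots,jC+r\}$ in $\mathcal T$ is a disjoint union of $n$ windows. Averaging over $j$ gives
\begin{equation}
\label{eq:omega}
\sum_t\omega_t(L_t^2-\Lambda)\ge0,
\end{equation}
where $\omega_t=n/(n+1)$ if $t$ is congruent to one of $1,\dots,r$, and $\omega_t=1$ otherwise. The sequence $(\omega_t)$ is $C$-periodic with values in $[2/3,1]$. A convex combination of rows II and III shows that (\ref{eq:slot}) holds in slot $t$ with $\beta=1/15$, $\rho=2/3$, $\gamma=\omega_t/3$ and $\theta=2+3\omega_t$. Summing over $t$ and using (\ref{eq:zero}) and (\ref{eq:omega}) gives $\OPT\ge\frac23\NE$. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{BLH} O.~Beaude, S.~Lasaulce, and M.~Hennebel, ``Charging games in networks of electrical vehicles,'' in \emph{Proc. NetGCooP}, 2012, pp.~96--103; arXiv:1509.07349.

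\bibitem{BLHM} O.~Beaude, S.~Lasaulce, M.~Hennebel, and I.~Mohand-Kaci, ``Reducing the impact of EV charging operations on the distribution network,'' \emph{IEEE Trans. Smart Grid}, vol.~7, 2016; arXiv:1509.07056.

\bibitem{GTL} L.~Gan, U.~Topcu, and S.~H. Low, ``Optimal decentralized protocol for electric vehicle charging,'' \emph{IEEE Trans. Power Syst.}, vol.~28, no.~2, pp.~940--951, 2013.

\bibitem{DMP} L.~Deori, K.~Margellos, and M.~Prandini, ``Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare,'' \emph{Automatica}, vol.~96, 2018; arXiv:1612.01342.

\bibitem{PPL} D.~Paccagnan, F.~Parise, and J.~Lygeros, ``On the efficiency of Nash equilibria in aggregative charging games,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018; arXiv:1803.02583.

\bibitem{Rou} T.~Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Comput. Syst. Sci.}, vol.~67, no.~2, pp.~341--364, 2003.

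\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Selfish routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol.~29, no.~4, pp.~961--976, 2004.

\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, pp.~333--354, 1949.

\bibitem{BMW} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{CSSS} R.~Cominetti, M.~Scarsini, M.~Schr\"oder, and N.~Stier-Moses, ``Approximation and convergence of large atomic congestion games,'' \emph{Math. Oper. Res.}, vol.~48, 2023; arXiv:2001.02797.

\bibitem{LLW} F.-H. Liu, H.-H. Liu, and P.~W.~H. Wong, ``Non-preemptive scheduling in a smart grid model and its implications on machine minimization,'' \emph{Algorithmica}, vol.~82, no.~12, pp.~3415--3457, 2020; arXiv:1602.06659.

\end{thebibliography}
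\end{document}
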